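# The value of collaboration in simultaneous online ranking: exact small-margin limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative online ranking serves $N$ related rating tasks in every round and lets the tasks share what they learn. We determine how much this sharing can reduce the worst-case rank loss. Our setting has randomized learners, instances in a Hilbert space, unknown thresholds, and a margin that tends to zero while the numbers of tasks and ranks stay fixed. Relatedness is specified by any compact set of Gram matrices of the weight vectors. We give a formula for the optimal loss, including its leading constant, both on separable data and relative to the hinge loss of the best model. On separable data, the largest possible gain over independent learners is exactly the harmonic number $H_N$. If only $m$ tasks are served per round, it is $H_m+N/m-1$. A logarithmic gain persists on nonseparable data. When all tasks are served together, the usual model of a global vector plus equally bounded personal vectors gives no gain. Finally, we construct a class, not describable by Gram matrices, on which the gain tends to $N$ even though all tasks are served together.

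**Keywords** Ordinal regression · Online learning · Multitask learning · Lower bounds

## 1 Introduction

A service that predicts star ratings for many users can train one model per user, or it can let the feedback of each user influence the other models. The second choice is attractive when users have similar tastes. If they arrive one at a time, a mistake made for one user can be corrected before the next is served.

Li et al. [13] study a different protocol. In each round the learner predicts a rank for every one of $N$ tasks, and only then sees the correct ranks. Their algorithm COR-LT represents each model as a global part plus a personal part. They prove an $O(\sqrt T)$ regret bound and report smaller rank losses than those of separate learners. The regret bound does not explain this advantage, since separate learners satisfy it too (Sect. 2). We therefore ask how far *any* algorithm can improve on separate learning in this protocol.

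We answer the question for every notion of relatedness that depends only on the lengths of the weight vectors and the angles between them. This includes global-plus-personal models, task graphs, clusters and low rank. With $k$ ranks, margin $\gamma\to0$ and Gram matrix $G$, the optimal expected rank losses on separable data in unrestricted dimension are asymptotic to

$$
\frac{k-1}{2\gamma^2}\,\Phi_\infty(G)\quad\text{with collaboration},\qquad
\frac{k-1}{2\gamma^2}\operatorname{tr}G\quad\text{without it}.
$$

Here $\Phi_\infty$ is the value of an explicit convex program. A family of programs $\Phi_a$ gives the corresponding answer for nonseparable data.

Two consequences are unexpected. Identical tasks gain nothing from collaboration. Yet if the weight vectors are parallel with lengths $1,1/\sqrt2,\dots,1/\sqrt N$, then all $N$ tasks together cost asymptotically as much as the first alone. This is a gain of $H_N=\sum_{i\le N}1/i$, and no Gram matrix gives more. On a version of this example with two ranks and opposite pairs of tasks, COR-LT loses a factor of at least $H_{N/2}$ for every choice of its parameters.

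Section 2 discusses earlier work, and Sect. 3 defines the problem. Section 4 gives the optimal bound and the algorithms. Section 5 compares them with independent learning, and Sect. 6 concludes. The proofs are in Appendix A.

## 2 Related work

Online ranking by a linear score and thresholds originates with PRank [6]. The decomposition of related models into global and personal parts was studied by Evgeniou and Pontil [8]. COR-LT combines the two, with step size $\tau$ for the global part $\mathbf u$ and $\eta$ for each personal part $\mathbf v^i$. Its regret bound [13, Theorem 1] also holds for separate gradient descent learners with step size $\eta+N\tau$. This follows from the usual gradient descent bound and the inequality

$$
\frac{\|\mathbf u+\mathbf v^i\|^2}{\eta+N\tau}\le\frac{\|\mathbf v^i\|^2}{\eta}+\frac{\|\mathbf u\|^2}{N\tau},
$$

where the thresholds are included in the vectors. The lower bound [1] invoked in [13] concerns only the order in $T$.

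The closest work is by Cavallanti et al. [3]. With one task per round, their multitask Perceptron with interaction matrix $A$ makes at most $\max_i(A^{-1})_{ii}\operatorname{tr}(AG)/\gamma^2$ mistakes on separable data. In the same protocol, Cesa-Bianchi et al. [5] determine the minimax regret for tasks of bounded variance within a factor of four.

For simultaneous tasks, Cavallanti et al. [3] and Kakade et al. [12] give upper bounds based on matrix norms. These yield improvements when the matrix of instances has a small dual norm. Dekel et al. [7] couple simultaneous tasks through a shared loss. We impose no condition across the instances, and our loss is a plain sum. We know of no earlier characterization of the optimal loss in this case.

Several of our tools have known sources.

- The duality in Lemma 1 follows Pietsch's domination theorem for 2-summing operators [14].
- Deriving predictions from a potential by the minimax theorem follows the relaxation method [15].
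- For one task, the role of fair-coin adversaries in randomized mistake bounds is developed in [9]. Randomized bounds of the form "surrogate loss plus a constant" appear in [16].
- The vector $(i^{-1/2})_i$ is a familiar example separating eigenvalues from discrepancy [2].

The main additional step is Lemma 2. Together with duality, it shows that a round with $k^N$ possible outcomes is no more useful to the adversary, to leading order, than a round decided by one fair coin.

## 3 Problem setting

There are $N$ tasks and $k\ge2$ ranks. In round $t$ the learner receives a set $S_t\subseteq[N]$ of $m$ tasks and, for each $i\in S_t$, an instance $\mathbf x_t^i$ in the unit ball of $\ell_2$. It predicts ranks $\hat y_t^i\in[k]$, possibly at random, and then receives the correct ranks $y_t^i$. The protocol of [13] is $m=N$. The sequence is fixed in advance and may have any finite length. The cumulative rank loss is

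$$
M=\sum_t\sum_{i\in S_t}|y_t^i-\hat y_t^i|.
$$

A model consists of weight vectors $\mathbf w=(\mathbf w^1,\dots,\mathbf w^N)$ and thresholds $b^i[1]\le\dots\le b^i[k-1]$. Put $l_t^i[r]=1$ if $y_t^i>r$, and $l_t^i[r]=-1$ otherwise. The hinge loss at margin $\gamma$ is

$$
L(\mathbf w,\mathbf b)=\sum_t\sum_{i\in S_t}\sum_{r=1}^{k-1}
\left(1-\frac{l_t^i[r](\mathbf w^i\cdot\mathbf x_t^i-b^i[r])}{\gamma}\right)_+ .
$$

This is the loss of [13] at the model $(\mathbf w,\mathbf b)/\gamma$. We study

$$
\operatorname{Reg}_a=2\,\mathbb EM-aL(\mathbf w,\mathbf b),\qquad 1<a\le\infty,
$$

with $\infty\cdot0=0$. Thus $a=\infty$ is the separable case.

The factor two makes $a=1$ correspond to hinge regret, for a learner that chooses its model after seeing the instances. Indeed, a random prediction corresponds to the model with weight zero and thresholds $\gamma(1-2\Pr(\hat y>r))$, whose hinge loss is $2\mathbb E|y-\hat y|$. Conversely, given a model, draw signs whose means are $(\mathbf w\cdot\mathbf x-b[r])/\gamma$ clipped to $[-1,1]$, and predict one plus the number of positive signs. Twice the expected rank loss is then at most the hinge loss. Taking $a>1$ gives bounds that do not depend on the horizon.

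Let $\mathcal G$ be a nonempty compact set of positive semidefinite $N\times N$ matrices with diagonal entries at most one. Define

$$
\mathcal V_\gamma(\mathcal G)=\inf_{\text{algorithms}}\ \sup\ \operatorname{Reg}_a .
$$

The supremum is over all sequences, all thresholds, and all $\mathbf w$ whose Gram matrix $(\mathbf w^i\cdot\mathbf w^j)_{ij}$ belongs to $\mathcal G$.

An algorithm is *independent* if its predictions for a task use only the data of that task. It may know $\mathcal G$ and use a different rule for each task. The "Unique" baselines of [13] are examples. We write $\mathcal V^{\rm ind}_\gamma(\mathcal G)$ for the value restricted to independent algorithms. All limits keep $N,m,k,a$ and $\mathcal G$ fixed.

## 4 Optimal collaborative online ranking

### 4.1 The joint difficulty of related tasks

Suppose that a fair coin moves a score by $\pm\gamma s$ from a threshold and determines the label. The learner errs with probability $1/2$, while the model has hinge loss $(1-s)_+$. Such an example, used only when profitable, contributes

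$$
\rho_a(s)=\max\{0,\ 1-a(1-s)_+\}
$$

to $\operatorname{Reg}_a$. In particular, $\rho_\infty(s)=\mathbf 1\{s\ge1\}$.

One coin can move all the weight vectors at once. If the displacements have Gram matrix $\gamma^2C$, the contribution is

$$
c_a(C)=\max_{|S|=m}\sum_{i\in S}\rho_a\big(\sqrt{C_{ii}}\big).
$$

Treating $G$ as a budget for these displacements leads to

$$
\Phi_a(G)=\sup\Big\{\sum_j\lambda_jc_a(C_j):\ \sum_j\lambda_jC_j=G,\ \lambda_j>0,\ C_j\succeq0\Big\},\tag{1}
$$

where the sums are finite.

Call a symmetric matrix $A$ *$a$-admissible* if $\operatorname{tr}(AC)\ge c_a(C)$ for every $C\succeq0$. Taking $C$ of rank one shows that such a matrix is positive definite. We write $\|\mathbf w\|_A^2=\sum_{i,j}A_{ij}\,\mathbf w^i\cdot\mathbf w^j$.

**Lemma 1** *For every $G\succeq0$,*

$$
\Phi_a(G)=\inf\{\operatorname{tr}(AG):A\text{ is }a\text{-admissible}\}.
$$

We also use the constants

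$$
s_a=1-\frac1a,\qquad
\kappa_a=\max_{s>0}\frac{\rho_a(s)}{s^2}=
\begin{cases}a^2/(4(a-1)),&1<a\le2,\\ 1,&2\le a\le\infty.\end{cases}
$$

The matrix $\kappa_aI$ is admissible, so $\Phi_a(G)\le\kappa_a\operatorname{tr}G$.

### 4.2 Ranking with known thresholds

Fix thresholds $\mathbf b$ and an $a$-admissible matrix $A$. Let $L_t$ be the hinge loss of the first $t$ rounds, and set

$$
F_t=\min_{\mathbf w}\Big\{\frac{k-1}{\gamma^2}\|\mathbf w\|_A^2+aL_t(\mathbf w,\mathbf b)\Big\}.\tag{2}
$$

After receiving the instances of round $t$, the learner can evaluate $F_t(y)$ for each possible rank vector $y\in[k]^{S_t}$. Algorithm 1 charges its loss to the increase in this quantity.

**ALGORITHM 1: Ranking with an Admissible Matrix**

1. **Input:** $A$, $\mathbf b$, $a$ and $\gamma$
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Receive the instances and evaluate $F_t(y)$ for all $y\in[k]^{S_t}$
4. &emsp;Draw $\hat y$ from a distribution satisfying $2\,\mathbb E\sum_{i\in S_t}|y^i-\hat y^i|\le F_t(y)-F_{t-1}$ for every $y$ with $F_t(y)<\infty$
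5. &emsp;Receive the correct ranks
6. **end for**

**Lemma 2** *The distribution in line 4 exists. Consequently, on every sequence and for every $\mathbf w$, Algorithm 1 satisfies*

$$
2\,\mathbb EM\le aL(\mathbf w,\mathbf b)+\frac{k-1}{\gamma^2}\|\mathbf w\|_A^2 .
$$

### 4.3 Ranking with unknown thresholds and relatedness

We aggregate copies of Algorithm 1 with different thresholds and matrices. The aggregation costs $o(\gamma^{-2})$, and the resulting bound is optimal.

**Theorem 1** *For $1\le m\le N$, $k\ge2$, $1<a\le\infty$ and every $\mathcal G$ as in Sect. 3,*

$$
\begin{aligned}
\lim_{\gamma\to0}\gamma^2\,\mathcal V_\gamma(\mathcal G)&=(k-1)\max_{G\in\mathcal G}\Phi_a(G),\\
\lim_{\gamma\to0}\gamma^2\,\mathcal V^{\rm ind}_\gamma(\mathcal G)&=(k-1)\,\kappa_a\max_{G\in\mathcal G}\operatorname{tr}G .
\end{aligned}
$$

*Both limits are attained by algorithms that do not know $\mathcal G$.*

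**Remark** The lower bounds hold even when the learner knows the Gram matrix and the thresholds. They use dimension $O(\gamma^{-2})$ and coinciding thresholds, which the model of [13] permits. For $m=1$ and $a=\infty$, admissibility means $A\succ0$ and $\max_i(A^{-1})_{ii}\le1$. Hence, for $k=2$, the bound of [3], optimized over $A$, is asymptotically exactly twice the randomized optimum.

### 4.4 Ranking with a closed-form update

Algorithm 1 examines $k^m$ rank vectors per round. Algorithm 2 avoids this by applying the interaction-matrix update of [3] to PRank. We write $\boldsymbol\theta^i=(\mathbf w^i,\mathbf b^i)$, and $\mathbf e_r$ is the $r$th unit vector of $\mathbb R^{k-1}$.

**ALGORITHM 2: PRank with an Admissible Interaction Matrix**

1. **Input:** an $\infty$-admissible $A$. **Initialize:** $\boldsymbol\theta_1=0$
2. **for** $t=1,2,\dots$ **do**
3. &emsp;For $i\in S_t$, predict $\hat y_t^i=1+\#\{r:\mathbf w_t^i\cdot\mathbf x_t^i\ge b_t^i[r]\}$
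4. &emsp;Receive the ranks and set $E_{t,r}=\{i\in S_t:l_t^i[r](\mathbf w_t^i\cdot\mathbf x_t^i-b_t^i[r])\le0\}$
5. &emsp;Set $\boldsymbol\xi_t^i=\sum_{r:\,i\in E_{t,r}}l_t^i[r](\mathbf x_t^i,-\mathbf e_r)$ for $i\in[N]$
6. &emsp;Update $\boldsymbol\theta_{t+1}^i=\boldsymbol\theta_t^i+\sum_j(A^{-1})_{ij}\boldsymbol\xi_t^j$ for $i\in[N]$
7. **end for**

**Theorem 2** *For every sequence, every $\gamma>0$ and every model, Algorithm 2 satisfies*

$$
M\le2L(\mathbf w,\mathbf b)+\frac{8(k-1)}{\gamma^2}\operatorname{tr}(A\widetilde G),
$$

*where $\widetilde G$ is the Gram matrix of the vectors $(\mathbf w^i,\mathbf b^i)$.*

**Remark** For zero thresholds, $\widetilde G=G$. Since $\Phi_\infty\le\Phi_a$, a suitable $A$ then gives a bound within a factor arbitrarily close to $16$ of the value in Theorem 1 for $\mathcal G=\{G\}$, for every $a\ge4$. We do not give an efficient method for finding this matrix.

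## 5 Comparison with independent learning

For $\mathcal G\ne\{0\}$, define the *gain* as $\lim_{\gamma\to0}\mathcal V_\gamma^{\rm ind}(\mathcal G)/\mathcal V_\gamma(\mathcal G)$. Let $\Gamma_a(N,m)$ be its supremum over $\mathcal G$.

### 5.1 The largest gain

**Theorem 3** *On separable data,*

$$
\Gamma_\infty(N,m)=H_m+\frac Nm-1,\qquad\text{and in particular}\qquad\Gamma_\infty(N,N)=H_N .
$$

*The supremum is attained by parallel weight vectors with $\|\mathbf w^i\|^2=1/\min\{i,m\}$. For $1<a<\infty$,*

$$
\kappa_as_aH_N\le\Gamma_a(N,N)\le\kappa_as_a\big(1+\ln(N/s_a^2)\big).
$$

**Remark** The coefficient $\kappa_as_a$ equals $a/4$ for $a\le2$ and $1-1/a$ for $a\ge2$. Thus a gain of at least $H_N/4$ is available however close $a$ is to one. Table 1 lists three cases.

**Table 1** Gains on separable data

| Weight vectors | $m=1$ | General $m$ | $m=N$ |
|---|---|---|---|
| Orthogonal | $1$ | $1$ | $1$ |
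| Identical | $N$ | $N/m$ | $1$ |
| Best Gram matrix | $N$ | $H_m+N/m-1$ | $H_N$ |

### 5.2 Global-plus-personal models

**Corollary 1** *Let $m=N$.*

*(i) Consider the class $\mathbf w^i=\mathbf u+\mathbf v^i$ with $\|\mathbf u\|\le R_0$ and $\|\mathbf v^i\|\le R_i$, where $0<R_0+R_i\le1$. For every $a>1$ its gain is at most two. The gain is exactly one if $R_1=\dots=R_N$.*

*(ii) Let $k=2$ and let $N$ be even. There is a Gram matrix whose optimal expected number of errors on separable data is $(1+o(1))\gamma^{-2}$, while COR-LT can be forced to make $(H_{N/2}-o(1))\gamma^{-2}$ errors for every $\eta$ and $\tau$.*

### 5.3 Relatedness beyond Gram matrices

The restriction to Gram matrices in Theorem 3 is necessary. The next example uses a random code with a form of the list-recovery property [11].

**Theorem 4** *Let $m=N$, $k=2$ and $d=\lfloor\gamma^{-2}\rfloor\ge2$. There is a finite class of models, with $\|\mathbf w^i\|\le1$ and zero thresholds, such that on the sequences it separates with margin $\gamma$:*

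- *every independent algorithm has worst-case expected loss at least $Nd/2$;*
- *some collaborative algorithm has expected loss at most $d/2+O(N\log(Nd))$.*

## 6 Conclusions

We have determined the leading constant of the optimal rank loss in the small-margin limit, whenever relatedness is expressed through a Gram matrix. When all tasks are served together, collaboration improves the separable worst case by at most $H_N$, and this factor is attained. Weight vectors of equal length allow no gain, whatever their angles. An explanation of the empirical advantage of global-plus-personal models must therefore use something outside this worst-case limit, such as randomness in the data.

It remains open whether $\Phi_a$ can be approximated within a constant factor in polynomial time. The optimal constant for deterministic learners is also open.

## A Appendix

### A.1 Proof of Lemma 1

For admissible $A$ and any decomposition in Eq. (1), we have $\sum_j\lambda_jc_a(C_j)\le\operatorname{tr}(AG)$. For the converse, let

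$$
\mathcal B=\{(D,v):D\succeq0,\ \operatorname{tr}D=1,\ 0\le v\le c_a(tD)/t\text{ for some }t\in[s_a^2,N^2]\}.
$$

This set is compact because $c_a$ is bounded and upper semicontinuous. The restriction on $t$ loses nothing. If $t<s_a^2$, then $c_a(tD)=0$. If $t>N^2$, then $c_a(tD)/t<1/N\le c_a(ND)/N$, since some diagonal entry of $ND$ is at least one.

The convex cone $\mathcal K$ generated by $\mathcal B$ has a compact base and is therefore closed. It contains $(C,0)$ and $(C,c_a(C))$ for every $C\succeq0$. Moreover, $(G,v)\in\mathcal K$ implies $v\le\Phi_a(G)$.

Take $v>\Phi_a(G)$. Separation gives a symmetric $A$ and a real $\beta$ such that

$$
\operatorname{tr}(AC)\ge\beta v'\ \text{ for all }(C,v')\in\mathcal K,\qquad\operatorname{tr}(AG)<\beta v.
$$

Since $(G,0)\in\mathcal K$, we have $\beta>0$. Hence $A/\beta$ is admissible and $\operatorname{tr}(AG)/\beta<v$. ∎

### A.2 Proof of Lemma 2

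Let $\mathcal Y$ be the set of rank vectors with $F_t(y)<\infty$. If it is empty, there is nothing to prove. Otherwise, by the minimax theorem for finite games, it suffices to find, for each distribution of $y$ on $\mathcal Y$, a fixed prediction $\hat y$ such that

$$
2\,\mathbb E\sum_{i\in S_t}|y^i-\hat y^i|\le\mathbb EF_t(y)-F_{t-1}.\tag{3}
$$

Let $\hat y^i$ be an integer median of $y^i$. Put $p_{ir}=\Pr(y^i>r)$ and $q_{ir}=\min\{p_{ir},1-p_{ir}\}$. The left side of Eq. (3) equals $\sum_{i,r}2q_{ir}$.

Let $\mathbf w_y$ attain the minimum defining $F_t(y)$. It exists because the objective is lower semicontinuous and strongly convex. Let $\phi_{ir}(y)$ be its hinge loss in round $t$, at task $i$ and threshold $r$, under the ranks $y$. Let $y'$ be an independent copy of $y$, and put

$$
\bar{\mathbf w}=\mathbb E\mathbf w_y,\qquad\mathbf z=\frac{\mathbf w_y-\mathbf w_{y'}}{2\gamma}.
$$

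Then $\mathbb E\|\mathbf w_y\|_A^2-\|\bar{\mathbf w}\|_A^2=2\gamma^2\,\mathbb E\|\mathbf z\|_A^2$. Bound $F_{t-1}$ by its objective at $\bar{\mathbf w}$. Convexity of $L_{t-1}$ and admissibility give

$$
\begin{aligned}
\mathbb EF_t(y)-F_{t-1}
&\ge2(k-1)\,\mathbb E\|\mathbf z\|_A^2+a\sum_{i,r}\mathbb E\phi_{ir}(y)\\
&\ge\sum_{i\in S_t}\sum_{r=1}^{k-1}\Big(2\,\mathbb E\rho_a(\|\mathbf z^i\|)+a\,\mathbb E\phi_{ir}(y)\Big).
\end{aligned}\tag{4}
$$

Fix $i,r$ with $q=q_{ir}>0$, and write $p=p_{ir}$. Let $D$ be the event $\{y^i>r\ge y'^i\}$. On $D$ the two labels at threshold $r$ are opposite. The threshold cancels when we add the hinge terms, so

$$
\phi_{ir}(y)+\phi_{ir}(y')\ge2(1-\mathbf z^i\cdot\mathbf x_t^i)_+\ge2(1-\|\mathbf z^i\|)_+ .
$$

By independence of $y$ and $y'$,

$$
\mathbb E\phi_{ir}(y)=p\,\mathbb E[\phi_{ir}(y)\mid D]+(1-p)\,\mathbb E[\phi_{ir}(y')\mid D]
\ge2q\,\mathbb E[(1-\|\mathbf z^i\|)_+\mid D].
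$$

Exchanging $y$ and $y'$ maps $D$ to a disjoint event and preserves $\|\mathbf z^i\|$. Therefore

$$
2\,\mathbb E\rho_a(\|\mathbf z^i\|)\ge4p(1-p)\,\mathbb E[\rho_a(\|\mathbf z^i\|)\mid D]
\ge2q\,\mathbb E[\rho_a(\|\mathbf z^i\|)\mid D].
$$

Since $\rho_a(s)+a(1-s)_+\ge1$, the corresponding summand in Eq. (4) is at least $2q$. This includes $a=\infty$, where the hinge terms vanish and so $\|\mathbf z^i\|\ge1$ on $D$. Summands with $q_{ir}=0$ are nonnegative, which proves Eq. (3).

Summing line 4 over the rounds and using $F_0=0$ gives the stated bound. ∎

### A.3 Proof of Theorem 1

**Upper bounds.** We use the guarantee of Hedge [10]. For $n$ experts with losses in $[0,B]$ and a parameter $\epsilon\in(0,1)$, its expected loss is at most

$$
\frac{\text{loss of the best expert}}{1-\epsilon}+\frac{B\ln n}{\epsilon}.\tag{5}
$$

Put $\gamma'=(1-\gamma)\gamma$ and $a'=(1-\gamma)^2a$, with $\gamma$ small enough that $a'>1$. Let $K=s_a/s_{a'}$, which tends to one. For $U$ uniform on $[0,1]$,

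$$
\rho_a(s)=\Pr(1-U/a\le s).\tag{6}
$$

Since $1-U/a\le K(1-U/a')$, we have $\rho_{a'}(s)\le\rho_a(Ks)$. Thus $K^2A$ is $a'$-admissible whenever $A$ is $a$-admissible.

The scores of a comparison model lie in $[-1,1]$, so clipping its thresholds to $[-2,2]$ does not increase its hinge loss. Next round them toward zero to multiples of $\gamma^2$. For every real $v$,

$$
\Big(1-\frac{v-\gamma^2}{\gamma'}\Big)_+=\frac1{1-\gamma}\Big(1-\frac v\gamma\Big)_+ .
$$

The rounded model therefore has loss at most $L(\mathbf w,\mathbf b)/(1-\gamma)$ at margin $\gamma'$.

Fix a dense sequence $A_1,A_2,\dots$ in the set of $a$-admissible matrices. For each $j\le1/\gamma$ and each rounded threshold vector, run Algorithm 1 with $K^2A_j$, $a'$ and $\gamma'$. There are at most $\gamma^{-1}(5/\gamma^2)^{N(k-1)}$ copies. Apply Hedge with $\epsilon=\gamma$ to twice their expected rank losses, which can be computed after each round. Equation (5) and Lemma 2 show that every model with Gram matrix $G$ satisfies

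$$
\operatorname{Reg}_a\le\frac{(k-1)K^2}{(1-\gamma)^3\gamma^2}\min_{j\le1/\gamma}\operatorname{tr}(A_jG)+O\big(\gamma^{-1}\ln(1/\gamma)\big).
$$

By Lemma 1, $\Phi_a$ is upper semicontinuous, so it attains its maximum on $\mathcal G$. For every $\delta>0$, the open sets $\{G:\operatorname{tr}(A_jG)<\max_{\mathcal G}\Phi_a+\delta\}$ cover $\mathcal G$. Finitely many suffice, which proves the first upper bound.

For the second, run the same procedure separately on each task, with the single $1\times1$ matrix $\kappa_a$, and add the bounds.

**Lower bound for all algorithms.** Fix $G\in\mathcal G$, a decomposition $G=\sum_j\lambda_jC_j$, and $\epsilon\in(0,1)$. Use $n_j=\lfloor(1-\epsilon)\lambda_j/\gamma^2\rfloor$ rounds of type $j$.

For a round $t$ of type $j$, choose vectors $(\mathbf z_t^i)_i$ with Gram matrix $C_j$. Also choose $(\mathbf z_0^i)_i$ with Gram matrix $G-\gamma^2\sum_jn_jC_j\succeq\epsilon G$. Place these families in mutually orthogonal subspaces. For independent fair signs $\sigma_t$, the vectors

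$$
\mathbf w^i=\mathbf z_0^i+\gamma\sum_{t\ge1}\sigma_t\mathbf z_t^i
$$

always have Gram matrix $G$. Set all thresholds of task $i$ to zero if $G_{ii}>0$, and to $\gamma$ otherwise.

Each task has an *idle example*, with rank $1$ and instance $-\mathbf z_0^i/\|\mathbf z_0^i\|$, or instance $0$ if $G_{ii}=0$. It is deterministic and has zero hinge loss for small $\gamma$.

In a round $t$ of type $j$, serve a set attaining $c_a(C_j)$. A served task with $\rho_a(\|\mathbf z_t^i\|)=0$ receives its idle example. Every other served task receives $\mathbf z_t^i/\|\mathbf z_t^i\|$, with rank $k$ if $\sigma_t=1$ and rank $1$ otherwise.

On such an example every prediction has expected rank loss $(k-1)/2$, and the model has hinge loss $(k-1)(1-\|\mathbf z_t^i\|)_+$. The average of $\operatorname{Reg}_a$ over the signs is therefore at least $(k-1)\sum_jn_jc_a(C_j)$, and some choice of signs achieves this. Let $\gamma\to0$, then $\epsilon\to0$, and optimize the decomposition.

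**Lower bound for independent algorithms.** Let $s_*$ attain the maximum defining $\kappa_a$, and put

$$
n_i=\lfloor(1-\epsilon)G_{ii}/(\gamma s_*)^2\rfloor .
$$

Choose $(\mathbf z_0^i)_i$ with Gram matrix $\epsilon G$. In an orthogonal subspace of dimension $\max\{N,n_1,\dots,n_N\}$, choose $(\boldsymbol\zeta^i)_i$ with Gram matrix $(1-\epsilon)G$. Let $Q$ be a uniformly random orthogonal map of that subspace, and set $\mathbf w^i=\mathbf z_0^i+Q\boldsymbol\zeta^i$. Define thresholds and idle examples as above.

If $n_i\ge1$, then $Q\boldsymbol\zeta^i$ has the same law as

$$
\frac{\|\boldsymbol\zeta^i\|}{\sqrt{n_i}}\sum_{h=1}^{n_i}\sigma_h^i\mathbf x_h^i,\tag{7}
$$

where $(\mathbf x_h^i)_h$ is a uniform orthonormal frame and the $\sigma_h^i$ are independent fair signs. Given $Q$, draw the frame and signs of each task from their conditional law given that Eq. (7) equals $Q\boldsymbol\zeta^i$. For each single task, this leaves their unconditional law unchanged.

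Present the instances $\mathbf x_h^i$ one per round in a fixed order, with rank $k$ if $\sigma_h^i=1$ and rank $1$ otherwise. Fill the other $m-1$ places with idle examples. Given the data of task $i$ alone, each new sign is fair. Also, $\sigma_h^i\,\mathbf w^i\cdot\mathbf x_h^i\ge\gamma s_*$. The average of $\operatorname{Reg}_a$ is thus at least

$$
(k-1)\rho_a(s_*)\sum_in_i=(1-\epsilon)(k-1)\kappa_a\operatorname{tr}G/\gamma^2-O(1).
$$

Let $\gamma\to0$ and then $\epsilon\to0$. ∎

### A.4 Proof of Theorem 2

For $j\le m$, scale a tuple $\mathbf z$ so that its $j$th longest vector has length one. Admissibility shows that this vector originally had length at most $\|\mathbf z\|_A/\sqrt j$. Hence

$$
\sum_{i\in S}\|\mathbf z^i\|\le2\sqrt{|S|}\,\|\mathbf z\|_A\qquad(|S|\le m).
$$

The contribution of threshold $r$ to $\boldsymbol\xi_t$ is supported on $E_{t,r}$, and its vectors have length at most $\sqrt2$. By duality, its $A^{-1}$-norm is at most $\sqrt{8|E_{t,r}|}$. The Cauchy–Schwarz inequality gives

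$$
\|\boldsymbol\xi_t\|_{A^{-1}}^2\le8(k-1)\sum_r|E_{t,r}|.
$$

Put $E=\sum_{t,r}|E_{t,r}|$. The prediction rule gives $M\le E$, whether or not the learner's thresholds are ordered. Since $\sum_i\boldsymbol\theta_t^i\cdot\boldsymbol\xi_t^i\le0$, the final iterate has squared $A$-norm at most $8(k-1)E$. Its $A$-inner product with the comparison model is $\sum_{t,i}\boldsymbol\xi_t^i\cdot\boldsymbol\theta^i\ge\gamma(E-L)$. Therefore

$$
E-L\le\frac{\sqrt{8(k-1)E\operatorname{tr}(A\widetilde G)}}{\gamma}
\le\frac E2+\frac{4(k-1)\operatorname{tr}(A\widetilde G)}{\gamma^2}.
$$

Rearranging proves the theorem. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Decompositions with one term give

$$
\Phi_a(G)\ge\sup_{\lambda>0}\lambda\,c_a(G/\lambda).\tag{8}
$$

Equality holds if $G$ has rank one, because every $C_j$ in Eq. (1) is then a multiple of $G$. By Theorem 1, it suffices to maximize $\kappa_a\operatorname{tr}G/\Phi_a(G)$ over single matrices.

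**Separable data.** Order the diagonal of $G$ decreasingly. For $a=\infty$, the right side of Eq. (8) is $\max_i\min\{i,m\}G_{ii}$. Thus

$$
\operatorname{tr}G\le\Phi_\infty(G)\sum_{i=1}^N\frac1{\min\{i,m\}}=\Phi_\infty(G)\Big(H_m+\frac Nm-1\Big).
$$

For a rank-one matrix with $G_{ii}=1/\min\{i,m\}$, we have $\Phi_\infty(G)=1$ and equality holds.

**Finite $a$ and $m=N$.** Let $Z$ be uniform on $[s_a,1]$, so that $\mathbb EZ^{-2}=1/s_a$. By Eq. (6),

$$
f(\lambda):=c_a(G/\lambda)=\sum_i\Pr(\lambda\le G_{ii}/Z^2),\qquad\int_0^\infty f(\lambda)\,d\lambda=\frac{\operatorname{tr}G}{s_a}.
$$

Write $\Phi=\Phi_a(G)$. Equation (8) gives $f(\lambda)\le\min\{N,\Phi/\lambda\}$ and $\max_iG_{ii}\le\Phi$. In particular, $f$ vanishes beyond $\Phi/s_a^2$. Integration yields $\operatorname{tr}G/s_a\le\Phi(1+\ln(N/s_a^2))$, which is the upper bound.

For a rank-one matrix with $G_{ii}=1/i$, we have $f(\lambda)\le\mathbb E[1/(\lambda Z^2)]=1/(\lambda s_a)$. Hence $\Phi\le1/s_a$, while $\operatorname{tr}G=H_N$. This proves Theorem 3.

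**Corollary 1(i).** Suppose that $G$ has at most $m$ nonzero diagonal entries, all equal. Scaling them to $s_*^2$ in Eq. (8) gives $\Phi_a(G)=\kappa_a\operatorname{tr}G$. Since $\Phi_a$ is superadditive, the same equality holds for sums of such matrices, and in particular for diagonal matrices.

The largest trace in the class is $\sum_i(R_0+R_i)^2$. With equal personal radii it is attained by identical weight vectors, so the gain is one. In general, mutually orthogonal $\mathbf u,\mathbf v^1,\dots,\mathbf v^N$ give $G=R_0^2\mathbf 1\mathbf 1^\top+\operatorname{diag}(R_i^2)$. For this matrix,

$$
\Phi_a(G)=\kappa_a\sum_i(R_0^2+R_i^2)\ge\frac{\kappa_a}2\sum_i(R_0+R_i)^2 .
$$

**Corollary 1(ii).** Take the Gram matrix of the vectors $\pm\mathbf u/\sqrt i$, $i\le N/2$, for a unit vector $\mathbf u$. Then $\Phi_\infty(G)=2$ and $\operatorname{tr}G=2H_{N/2}$.

Apply the last construction of Sect. A.3 to one task in each pair. Give its partner the same instances with the opposite ranks. COR-LT starts at zero, and its tasks interact only through the sum of their subgradients [13, Eq. (11)]. By induction, paired tasks have opposite models and opposite subgradients, so this sum is always zero.

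On these sequences COR-LT therefore coincides with an independent algorithm. Each task sees fair signs, so the expected number of errors is at least $(1-\epsilon)\operatorname{tr}G/(2\gamma^2)-O(1)$, for any $\epsilon>0$. ∎

### A.6 Proof of Theorem 4

Let $\Omega=\{-\gamma,\gamma\}^d$. For permutations $\pi_1,\dots,\pi_N$ of $\Omega$, consider the class

$$
\mathcal W=\{(\pi_1(\omega),\dots,\pi_N(\omega)):\omega\in\Omega\}.
$$

Choose $\omega$ uniformly, and present the $t$th unit vector to every task in round $t\le d$. Each task sees $d$ independent fair labels. This proves the bound for independent algorithms.

**Choice of the permutations.** A *cut* intersects one factor of a product subset of $\Omega^N$ with an open halfspace through the origin. By Sauer's lemma, these halfspaces induce at most $(2^d+1)^d\le2^{2d^2}$ subsets of $\Omega$. Put $h=4d+N$. At most $2^{h(2d^2+N)}$ product sets can be obtained from $\Omega^N$ by at most $h$ cuts.

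Choose the permutations independently and uniformly. A fixed product set of density at most $2^{-d}$ contains $s$ members of $\mathcal W$ with probability at most

$$
\binom{2^d}{s}2^{-ds}\le\frac1{s!}\le2^{1-s}.
$$

Take $s=h(2d^2+N)+2$. By a union bound, we can fix the permutations so that every product set of density at most $2^{-d}$ obtained by at most $h$ cuts contains fewer than $s$ members of $\mathcal W$.

**First phase.** Each task runs a randomized halving rule (cf. [4]) on a set $P_i$, initially $\Omega$. Identify the two ranks with signs. For an instance $\mathbf x$, let $p_\sigma$ be the fraction of $\mathbf v\in P_i$ with $\sigma\,\mathbf v\cdot\mathbf x>0$. Predict so that the error probability under label $\sigma$ is

$$
\frac12+\frac14\log_2\frac{p_{-\sigma}}{p_\sigma},\quad\text{clipped to }[0,1].
$$

The two probabilities sum to one. Since $4p_+p_-\le1$, the error probability is at most $\frac12\log_2(1/p_\sigma)$. It is zero if $p_\sigma\ge4/5$.

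After seeing $\sigma$, cut $P_i$ by the halfspace $\sigma\,\mathbf v\cdot\mathbf x>0$ if $p_\sigma<4/5$. The true weight vector always remains. End the phase after the first round in which $\prod_iP_i$ has density at most $2^{-d}$.

Before that round the density exceeds $2^{-d}$. Hence the expected loss so far is at most $d/2$, and fewer than $4d$ cuts have been made, because $(4/5)^4<1/2$. The last round adds at most $N$ errors and $N$ cuts.

**Second phase.** Fewer than $s$ members of $\mathcal W$ lie in $\prod_iP_i$, and the true model is among them. Predict by their majority vote on each task, and discard every member that votes incorrectly on any task. A round with an error removes at least half of the remaining members and costs at most $N$. The total expected loss is at most

$$
d/2+N+N\log_2s=d/2+O(N\log(Nd)).\qquad∎
$$
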